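\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Order-Optimal Steady-State Error Bounds for Linearized Optimal Power Flow with Biased and Correlated State Estimation in the Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the steady-state accuracy of the primal-dual optimal power flow (OPF) controller with state estimation (SE) in the loop. The cost is smooth and $m$-strongly convex, the network constraints are linearized, the dual regularization is $\eta\le m$, and the constant step size $\epsilon$ lies below a threshold independent of $\eta$. The estimation error enters the dual update. It consists of a bias of mean square at most $\rho$ and a noise of variance at most $\alpha$ with correlation time $\tau\le1/(\epsilon\eta)$. We prove that the steady-state mean-square distance from the applied set-point to the regularized optimum is
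\[
O\Big(\frac{\epsilon\tau\alpha}{m}\Big(1+\ln\frac{\omega}{\eta}\Big)+\frac{\rho}{m\eta}\Big),\qquad \omega=\min\Big\{m,\frac1{\epsilon\tau}\Big\},
\]
with a universal constant. A star feeder attains this order whenever $\tau$ is an integer and $\eta\le\omega/8$. For white noise, the standard analysis gives $O(\epsilon\alpha/\eta+\rho/\eta^2)$, so the noise amplification drops from $1/\eta$ to $\ln(1/\eta)$ and the bias amplification from $1/\eta^2$ to $1/\eta$. The same feeder shows that the bound stated by Guo et al., which vanishes with $\epsilon$, fails under bias. For i.i.d.\ zero-mean errors we remove the logarithm.
\end{abstract}

\begin{IEEEkeywords}
optimal power flow, state estimation, feedback control, primal-dual methods, correlated noise, distribution networks.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{eedback-based} optimal power flow (OPF) controllers steer distributed energy resources (DERs) by running a primal-dual gradient method against the physical grid \cite{pursuit,bernstein}. Since few nodes of a feeder carry a sensor, most of the voltages that drive the dual update have to come from state estimation (SE). The resulting errors are seldom white. Load forecasts are reused over many control steps, recursive estimators have memory, and model errors do not average out. An operator needs to know how much of each kind of error reaches the set-points. Every iterate is applied to the grid, so the guarantee should concern individual iterates and not their average.

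Guo, Zhou, Zhao, Chen and Summers \cite{guo} proposed OPF with SE in the loop. Their main result \cite[Theorem 2]{guo} bounds the limiting mean-square distance to the regularized saddle point by
\begin{equation}\label{eq:old}
\frac{\rho_0+3\alpha_0}{2M/\epsilon-L^2},\qquad 0<\epsilon<2M/L^2 .
\end{equation}
Here $\alpha_0$ and $\rho_0$ bound the squared estimation and modelling errors, and $M$ and $L$ are the strong monotonicity and Lipschitz constants of the gradient mapping. Dynamic estimators were placed in the loop in \cite{picallo,joint}. The closest recent bound that we know of is due to Lauand and Dall'Anese \cite[Theorem 2.5]{lauand}. Their model is broader than ours, as it includes time variation, nonlinear convex constraints and decision-dependent randomness. The analyses in \cite{guo,joint,lauand} all rest on strong monotonicity. Its constant $M$ is at most the dual regularization parameter $\eta$, which must be small for the network constraints to be nearly enforced. The noise terms in \eqref{eq:old} and in \cite{lauand} therefore grow like $1/\eta$. For white noise of variance $\alpha$ and a bias of mean square $\rho$, the standard contraction argument gives $O(\epsilon\alpha/\eta+\rho/\eta^2)$.

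The optimization literature covers neighbouring questions. Strong concavity can be replaced by a rank condition in unconstrained problems \cite{du}, but two-sided voltage limits violate that condition. Averaged iterates need no regularization \cite{nemirovski}. Last-iterate guarantees under unbiased noise are available for other primal-dual schemes \cite{boob,zheng}. For Markovian noise, \cite{kotsalis,beznosikov} bound the distance to the solution of a variational inequality, again in terms of its strong monotonicity constant.

In this paper we leave the controller of \cite{guo} unchanged and bound its primal and dual errors separately. We assume a smooth strongly convex cost, affine network constraints and a step size below a threshold independent of $\eta$. No rank or strict complementarity condition is used. The contributions are the following.
\begin{itemize}
\item[1)] We bound the error of every iterate under a bias and a noise of correlation time $\tau\le1/(\epsilon\eta)$ (Theorem~\ref{thm:main}). The noise contribution to the set-point error is at most linear in $\tau$ and only logarithmic in $1/\eta$. The bias contribution is of order $\rho/\eta$.
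\item[2)] For integer $\tau$ and small $\eta$, we construct one feeder on which all terms of the steady-state primal and dual bounds, including the logarithm, are attained up to universal constants (Theorem~\ref{thm:lower}). This feeder also disproves \eqref{eq:old} for biased feedback. With $\eta$ tuned and a small bias, no controller fed by the same estimates has a better worst-case order in $\rho$ (Theorem~\ref{thm:minimax}).
\item[3)] For i.i.d.\ zero-mean errors, such as those of the linear weighted least squares (WLS) estimator, we obtain a set-point bound free of $\eta$ (Theorem~\ref{thm:iid}). On a nonlinear network with a small sensitivity mismatch, the main bound holds around the closed-loop equilibrium (Corollary~\ref{cor:ac}).
\end{itemize}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:solver} introduces the error model and the upper bounds. Section~\ref{sec:worst} gives the worst-case examples, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

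\section{Optimal Power Flow with Estimated Network States}\label{sec:problem}
Let $z=(p,q)\in\mathbb R^{2N}$ collect the active and reactive injections at the $N$ nodes of a feeder. We consider
\begin{equation}\label{eq:opf}
\min_{z\in\cZ}\ C(z)\qquad\text{s.t.}\qquad g(r(z))\le0 .
\end{equation}
The cost $C$ is the sum of the local and system-wide costs, and $\cZ=\cZ_1\times\dots\times\cZ_N$ is a product of nonempty convex compact device sets. The vector $r(z)$ contains the monitored electrical quantities, and $g$ expresses their limits.

At step $k$ the DERs apply $z^k$ and the grid responds. An estimator combines sensor readings and pseudo-measurements into an estimate $\hat r^k$, and the controller receives $g(\hat r^k)$. We do not prescribe the estimator. It enters the analysis only through the size and the memory of its error.

\section{Gradient-Based OPF Solver with Biased and Correlated Feedback}\label{sec:solver}
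\subsection{System Modelling}
We use the linearized power flow $r(z)=\mathbf Ap+\mathbf Bq+r_0$ and affine limits $g$, such as upper and lower voltage bounds. Thus $g(r(z))=Gz+c$ for a matrix $G$ and a vector $c$. Norms are Euclidean or spectral.

\begin{assumption}\label{as:cost}
On $\cZ$, the cost $C$ is differentiable and $m$-strongly convex, and $\nabla C$ is $L$-Lipschitz. Moreover, $\|G\|\le L$, and the regularization parameter satisfies $0<\eta\le m\le L$.
\end{assumption}

Affine constraints are implicit in \cite{guo}. Its analysis uses a gradient mapping that is Lipschitz uniformly over all nonnegative multipliers. Sending one multiplier to infinity shows that the corresponding constraint has a constant gradient on $\cZ$.

\subsection{Primal-Dual Gradient Algorithm}
The regularized Lagrangian
\[
\cL(z,\mu)=C(z)+\ip{\mu}{Gz+c}-\frac\eta2\|\mu\|^2
\]
has a unique saddle point $x^*=(z^*,\mu^*)$ over $z\in\cZ$, $\mu\ge0$. Write $x^k=(z^k,\mu^k)$, and let $e^k=g(\hat r^k)-Gz^k-c$ be the feedback error. From deterministic $z^0\in\cZ$ and $\mu^0\ge0$, Algorithm 1 of \cite{guo} reads
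\begin{subequations}\label{eq:alg}
\begin{align}
z^{k+1}&=\big[z^k-\epsilon(\nabla C(z^k)+G^\top\mu^k)\big]_{\cZ},\\
\mu^{k+1}&=\big[\mu^k+\epsilon(Gz^k+c+e^k-\eta\mu^k)\big]_+ .
\end{align}
\end{subequations}
The brackets denote projections onto $\cZ$ and the nonnegative orthant. Throughout the paper,
\begin{equation}\label{eq:step}
0<\epsilon\le\frac{m}{20L^2}.
\end{equation}
This range contains the one in \eqref{eq:old} whenever $\eta\le m/40$.

\subsection{State Estimation Errors in the Loop}
Let $(\cF_k)_{k\in\mathbb Z}$ be a filtration that is trivial for $k\le0$. It represents the history before the $k$th measurement.

\begin{assumption}\label{as:err}
We have $e^k=b^k+w^k$, where $b^k$ and $w^k$ are $\cF_{k+1}$-measurable. There are numbers $1=\varphi_0\ge\varphi_1\ge\dots\ge0$ with $\sum_{n\ge0}\varphi_n\le\tau$ such that, for all $k,n\ge0$,
\[
\E\|b^k\|^2\le\rho,\qquad \E\big\|\E[w^k\mid\cF_{k+1-n}]\big\|^2\le\alpha\varphi_n^2 .
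\]
\end{assumption}

We call $b^k$ the bias, $w^k$ the noise and $\tau$ the correlation time. The condition on $w^k$ is McLeish's mixingale condition \cite{mcleish}. Both parts may depend on the past trajectory. Typical cases are the following.
\begin{itemize}
\item Conditionally unbiased (white) noise has $\tau=1$.
\item Zero-mean forecast errors that are drawn independently and then held for $n$ steps have $\tau=n$.
\item Filtered white noise $w^k=aw^{k-1}+\xi^k$, with $w^{-1}=0$ and $0\le a<1$, has $\tau=1/(1-a)$.
\item An error known only through a bound on its mean square, as in \cite[Assumptions 4--5]{guo}, is covered by $b^k=e^k$ and $w^k=0$.
\end{itemize}

\subsection{Convergence Analysis}
Define
\[
\omega=\min\Big\{m,\frac1{\epsilon\tau}\Big\},\qquad \Lambda=1+\ln\frac\omega\eta,\qquad \sigma=(15\tau-14)\,\epsilon\,(\sqrt\alpha+\sqrt\rho)^2 .
\]
Let also $\beta=1-\epsilon\eta/2$ and $R^2=\|x^0-x^*\|^2+\E\|x^1-x^*\|^2$.

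\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cost}--\ref{as:err} and \eqref{eq:step} hold, with $\tau\le1/(\epsilon\eta)$. For every $k\ge1$, the iterates \eqref{eq:alg} satisfy
\begin{align}
\E\|z^k-z^*\|^2&\le\frac5m\Big[\beta^k\Big(\eta+\frac1{\epsilon k}\Big)R^2+\sigma\Lambda+\frac{2\rho}\eta\Big],\label{eq:zk}\\
\E\|\mu^{k+1}-\mu^*\|^2&\le2\beta^kR^2+\frac{4\sigma}\eta+\frac{4\rho}{\eta^2}.\label{eq:muk}
\end{align}
In particular,
\begin{align}
\limsup_{k\to\infty}\E\|z^k-z^*\|^2&\le\frac{160}m\Big(\epsilon\tau\alpha\Lambda+\frac\rho\eta\Big),\label{eq:zlim}\\
\limsup_{k\to\infty}\E\|\mu^k-\mu^*\|^2&\le\frac{160}\eta\Big(\epsilon\tau\alpha+\frac\rho\eta\Big).\label{eq:mulim}
\end{align}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The large factors of the standard analysis appear in \eqref{eq:mulim} only. They describe the multipliers, which are internal to the controller. The bound for the set-points is smaller by a factor of at least $m/(\eta\Lambda)$. The two sources of error act as follows.
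\begin{itemize}
\item[1.] \emph{Noise:} Its contribution vanishes with $\epsilon$. The factor $\Lambda$ counts the dyadic time scales of the loop that are slower than both the primal update and the noise, and faster than the regularization. At $\tau=1/(\epsilon\eta)$ the noise term has the order $\alpha/(m\eta)$ of a bias. Slower noise is handled by including it in $b^k$.
\item[2.] \emph{Bias:} Its contribution does not depend on $\epsilon$. It is reduced by better models and sensors, or by a larger $\eta$.
\end{itemize}

\begin{remark}[Method of proof]
We form an exponential moving average of the Lagrangian gap with a variable rate $\theta$. At $\theta=\epsilon\eta/2$ it is bounded by a direct argument. At $\theta=\epsilon m/2$ it dominates the error of the current set-point. We connect the two by bounding the derivative in $\theta$. The averages are used only in the proof. Passing from long averages to short ones at a logarithmic cost follows Shamir and Zhang \cite{shamir}, and comparison with convex combinations of past iterates follows Zamani and Glineur \cite{zamani}. Both works concern minimization. Conditioning on an earlier time to handle dependent noise is standard; see \cite{duchi}.
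\end{remark}

\subsection{Feedback from the Nonlinear Power Flow}
Let $f(z)$ be the response of the AC network, and put $\Delta(z)=g(f(z))-Gz-c$. A bounded $\Delta$ can always be counted as bias. If $\Delta$ has a small Lipschitz constant, it only shifts the point around which the loop settles. Such equilibria were studied in \cite{colombino}.

\begin{corollary}\label{cor:ac}
Let Assumption \ref{as:cost} and \eqref{eq:step} hold. Suppose that $\Delta$ is $\zeta$-Lipschitz on $\cZ$ with $\zeta^2\le m\eta/640$, and that $g(\hat r^k)-g(f(z^k))$ satisfies Assumption \ref{as:err} with $\tau\le1/(\epsilon\eta)$. Then the loop with exact feedback $\hat r^k=f(z^k)$ has a unique equilibrium $(z^\dagger,\mu^\dagger)$. It satisfies $g(f(z^\dagger))\le\eta\mu^\dagger$, and the loop with estimated feedback satisfies
\[
\limsup_{k\to\infty}\E\|z^k-z^\dagger\|^2\le\frac{320}m\Big(\epsilon\tau\alpha\Lambda+\frac{2\rho}\eta\Big).
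\]
\end{corollary}
\begin{proof}
See Appendix.
\end{proof}

When $\rho=0$, this error vanishes with $\epsilon$. The point $z^\dagger$ need not be an optimum of the AC problem, because the primal update still uses $G$.

\subsection{Estimation Error Analysis for Independent Measurements}
Consider the linear measurement model $y^k=Hz^k+\xi^k$ of \cite{guo}. Here $H$ has full column rank, and the $\xi^k$ are i.i.d.\ with mean zero and covariance $W^{-1}$. The WLS estimator gives $e^k=G(H^\top WH)^{-1}H^\top W\xi^k$. These errors are i.i.d., with mean zero and variance
\begin{equation}\label{eq:wls}
\alpha=\operatorname{tr}\big(G(H^\top WH)^{-1}G^\top\big).
\end{equation}

\begin{theorem}\label{thm:iid}
Let Assumption \ref{as:cost} and \eqref{eq:step} hold. Let the $e^k$ be i.i.d.\ with mean zero and $\E\|e^k\|^2=\alpha$, and put $s=L\sqrt{\epsilon/m}$. Then the following limit exists and satisfies
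\begin{equation}\label{eq:iid}
\lim_{k\to\infty}\E\big[m\|z^k-z^*\|^2+\eta\|\mu^k-\mu^*\|^2\big]\le\frac{\epsilon\alpha}{2(1-3s)^2}.
\end{equation}
For $\eta\le m/8$, there is an instance on which the limit is at least $\epsilon\alpha/2$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

As $\epsilon\to0$, the set-point error is thus at most $(1+o(1))\epsilon\alpha/(2m)$, uniformly in $\eta$. Through \eqref{eq:wls}, this bound can be evaluated for any sensor configuration.

\section{Worst-Case Results}\label{sec:worst}
\subsection{A Star Feeder Attaining the Bounds}
\begin{theorem}\label{thm:lower}
Let $0<m\le L$, let $\epsilon$ satisfy \eqref{eq:step}, let $\alpha,\rho\ge0$, let $\tau\ge1$ be an integer, and let $0<\eta\le\omega/8$. There is an instance satisfying Assumptions \ref{as:cost}--\ref{as:err} and Slater's condition for which
\[
\limsup_{k\to\infty}\E\|z^k-z^*\|^2\ge\frac{\epsilon\tau\alpha\Lambda}{1400\,m}+\frac{\rho}{6m\eta},\qquad
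\limsup_{k\to\infty}\E\|\mu^k-\mu^*\|^2\ge\frac{\epsilon\tau\alpha}{64\eta}+\frac{\rho}{4\eta^2}.
\]
\end{theorem}
\begin{proof}
The feeder has one line for each dyadic time scale. The noise visits the lines in turn, from the slowest to the fastest.

\emph{The feeder.} Let $N=\lfloor\log_2(\omega/(4\eta))\rfloor\ge1$, so that $\Lambda\le1+(N+3)\ln2\le4N$. For $j=1,\dots,N$ put
\[
\lambda_j=2^j\eta,\qquad \lambda_j'=m+\eta-\lambda_j,\qquad \gamma_j=\sqrt{(\lambda_j-\eta)(m-\lambda_j)} .
\]
Since $2\eta\le\lambda_j\le\omega/4\le m/4$, we have
\[
3\lambda_j\le\lambda_j'\le m,\qquad \eta^2<3m\lambda_j/8\le\gamma_j^2\le m^2 .
\]
Give node $j$ the set $[-B,B]^2$, the cost $\frac m2(p_j^2+q_j^2)-\gamma_jBp_j$ and the constraint $\gamma_jp_j+\eta B\le0$. This is an upper voltage limit at the end of a resistive line. Assumption~\ref{as:cost} holds, and $p_j=-B$ is strictly feasible. The saddle point is $z^*=0$, $\mu_j^*=B$, and we start there.

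While the projections are inactive, $q^k=0$, and with $y_j=\mu_j-B$,
\begin{equation}\label{eq:lin}
\begin{bmatrix}p_j^{k+1}\\y_j^{k+1}\end{bmatrix}=(I-\epsilon T_j)\begin{bmatrix}p_j^k\\y_j^k\end{bmatrix}+\epsilon\begin{bmatrix}0\\e_j^k\end{bmatrix},\qquad T_j=\begin{bmatrix}m&\gamma_j\\-\gamma_j&\eta\end{bmatrix}.
\end{equation}
The eigenvalues of $T_j$ are $\lambda_j$ and $\lambda_j'$, so \eqref{eq:lin} is stable. It does not involve $B$, and the errors below are bounded. Hence, for $B$ large enough, the projections are never active.

\emph{Impulse response.} Fix $j$, and put $a_n=(1-\epsilon\lambda_j)^n$ and $a_n'=(1-\epsilon\lambda_j')^n$. A unit error at time $k-1-n$ contributes
\[
-\epsilon\gamma_j\frac{a_n-a_n'}{\lambda_j'-\lambda_j}\ \text{ to }p_j^k,\qquad
\epsilon\Big(a_n+(\lambda_j-\eta)\frac{a_n-a_n'}{\lambda_j'-\lambda_j}\Big)\ \text{ to }y_j^k .
\]
Let $h_j=1/(4\epsilon\lambda_j)$, so that $h_j\ge1/(\epsilon\omega)\ge\tau$. For $n\in[h_j,2h_j)$, the number $t=n\epsilon\lambda_j$ lies in $[1/4,1/2)$. Then $a_n\ge1-t\ge1/2$ and $a_n-a_n'\ge1-t-e^{-3t}\ge1/4$. The last inequality follows from concavity and the values at the two endpoints. For these lags, the first contribution is at most $-\epsilon\gamma_j/(4m)$ and the second is at least $\epsilon/2$.

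\emph{The errors.} The windows $[h_j,2h_j)$ are disjoint. In window $j$, choose $\lfloor h_j/\tau\rfloor\ge h_j/(2\tau)$ disjoint blocks of $\tau$ consecutive integers. Fix an integer period $n_0\ge2h_1$. For each positive multiple $k$ of $n_0$, each $j$ and each block of window $j$, draw an independent fair sign. Set $w_j^{k-1-n}=\pm\sqrt\alpha$, with that sign, for all $n$ in the block. All other noise entries are zero. Let $b^k=(\sqrt\rho,0,\dots,0)$. Assumption~\ref{as:err} holds for the natural filtration, with $\varphi_n=1$ for $n<\tau$ and $\varphi_n=0$ otherwise.

At every positive multiple $k$ of $n_0$, independence gives
\[
\operatorname{Var}p_j^k\ge\frac{h_j}{2\tau}\,\alpha\Big(\frac{\tau\epsilon\gamma_j}{4m}\Big)^2\ge\frac{3\epsilon\tau\alpha}{1024\,m},\qquad
\operatorname{Var}y_1^k\ge\frac{h_1}{2\tau}\,\alpha\Big(\frac{\tau\epsilon}2\Big)^2=\frac{\epsilon\tau\alpha}{64\eta}.
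\]
The mean of $(p_1^k,y_1^k)$ tends to $\sqrt\rho\,(-\gamma_1,m)/(\lambda_1\lambda_1')$. Since $\lambda_1\lambda_1'\le2m\eta$ and $\gamma_1^2\ge3m\eta/4$, its squared entries are at least $3\rho/(16m\eta)$ and $\rho/(4\eta^2)$. Add the variances and the squared means, and use $N\ge\Lambda/4$.
\end{proof}

The noise in this example has a time-varying covariance. By Theorem~\ref{thm:iid}, i.i.d.\ noise cannot produce the logarithm. A logarithm is also known to be necessary for the last iterate of nonsmooth gradient descent, by a different construction \cite{harvey}.

\begin{remark}[The earlier bound under bias]
Take $\alpha=0$, $\tau=1$ and $\rho>0$ above. Regard $b^k$ as a constant offset between the physical and the linearized constraint values, and let the estimator report the physical values. The hypotheses of \cite[Theorem 2]{guo} hold with $\alpha_0=\rho_0=\rho$, $M=\eta$ and Lipschitz constant $2m$. The quantity \eqref{eq:old} tends to zero with $\epsilon$, whereas the error stays at least $\rho/(4\eta^2)$. The proof in \cite{guo} bounds the squared norm of a sum by the sum of the squared norms. This drops cross terms that do not vanish under bias.
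\end{remark}

\subsection{Choice of the Regularization}
We now measure the error from the solution $z^\circ$ of the unregularized problem \eqref{eq:opf}.

\begin{theorem}\label{thm:minimax}
Let $D>0$.
\begin{itemize}
\item[(a)] Suppose that \eqref{eq:opf} has a Lagrange multiplier $\mu^\circ$ with $\|\mu^\circ\|\le D$, and that the hypotheses of Theorem \ref{thm:main} hold with $\eta=\sqrt\rho/D+\epsilon\tau\alpha/D^2$. Then
\[
\limsup_{k\to\infty}\E\|z^k-z^\circ\|^2\le\frac{321}m\big(\epsilon\tau\alpha\Lambda+D\sqrt\rho\big).
\]
\item[(b)] Let $0<\sqrt\rho\le mD/2$. Consider any controller, possibly randomized, that knows $C$, $\cZ$ and $G$ but learns about $c$ only through the values $g(\hat r^k)$. There is a strictly feasible instance with $C(z)=\frac m2\|z\|^2$, $\|G\|\le m$, $\|\mu^\circ\|=D$, no noise and a constant bias of squared norm $\rho$, on which
\[
\limsup_{k\to\infty}\E\|z^k-z^\circ\|^2\ge\frac{D\sqrt\rho}{\sqrt2\,m}.
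\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) As in \cite{koshal}, adding the variational inequalities of the two saddle points gives
\[
m\|z^*-z^\circ\|^2\le\eta\ip{\mu^*}{\mu^\circ-\mu^*}\le\eta D^2/4 .
\]
Combine this with \eqref{eq:zlim}, $\rho/\eta\le D\sqrt\rho$ and $\|z^k-z^\circ\|^2\le2\|z^k-z^*\|^2+2\|z^*-z^\circ\|^2$.

(b) We use a two-point argument. Put $a=\sqrt{\rho/2}$ and $\gamma=\sqrt{ma/D}$. Take one node with $\cZ=[-D,D]^2$. For $\varsigma\in\{1,-1\}$, impose the two constraints
\[
\pm(\gamma p+\varsigma a)-\frac m2q+\frac{mD}4\le0 .
\]
Then $\|G\|=\sqrt2\max\{\gamma,m/2\}\le m$. The optimality conditions hold at $z^\circ_\varsigma=(-\varsigma\gamma D/m,\,D/2)$, with multiplier $(D,0)$ for $\varsigma=1$ and $(0,D)$ for $\varsigma=-1$. Raising $q$ to $D$ gives a strictly feasible point.

With the bias $b^k=-\varsigma(a,-a)$, the feedback does not depend on $\varsigma$. Neither does the law of $z^k$. The average of $\E\|z^k-z_\varsigma^\circ\|^2$ over the two signs is therefore at least $(\gamma D/m)^2=aD/m$ for every $k$.
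\end{proof}

For fixed $m$ and $D$ and white noise, part (a) is of order $\epsilon\alpha\ln(1/(\epsilon\alpha))+\rho^{1/2}$ as the errors tend to zero. Balancing the standard bound $\epsilon\alpha/\eta+\rho/\eta^2$ against the regularization error gives only $(\epsilon\alpha)^{1/2}+\rho^{1/3}$.

\section{Conclusions and Outlooks}\label{sec:con}
For linearized OPF with a smooth strongly convex cost and a small dual regularization, we determined the order of the worst-case steady-state error of the primal-dual controller with SE in the loop. A small $\eta$ amplifies estimation noise strongly in the multipliers, but only logarithmically in the set-points. A bias leaves an error floor that no step size removes, and a suitable $\eta$ brings that floor to the best possible worst-case order. Questions not settled here include
\begin{itemize}
\item the best constants in Theorem~\ref{thm:main}, which we have not optimized;
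\item nonlinear network constraints and errors in the primal update;
\item nonlinear power flow beyond the mismatch condition of Corollary~\ref{cor:ac};
\item a numerical comparison of the bounds with the errors seen on realistic feeders.
\end{itemize}

\appendix
Assumption~\ref{as:cost} and \eqref{eq:step} are in force throughout. We write
\[
s=L\sqrt{\epsilon/m},\qquad \kappa=1-3s,\qquad \bar e=\sqrt\alpha+\sqrt\rho,\qquad \sigma_0=(12\tau-11)\epsilon\bar e^2,
\]
and $\theta_\eta=\epsilon\eta/2$, $\theta_\omega=\epsilon\omega/2$, $\theta_m=\epsilon m/2$. Then $\epsilon\eta\le\epsilon m\le s^2\le1/20$, so $\kappa>0$ and $\theta_m\le1/40$. With $\cL^*=\cL(z^*,\mu^*)$, the saddle property gives
\begin{equation}\label{eq:saddle}
\cL(z^*,\nu)\le\cL^*\le\cL(z,\mu^*)-\frac m2\|z-z^*\|^2\qquad(z\in\cZ,\ \nu\ge0).
\end{equation}
Under Assumption~\ref{as:err}, $\E\|e^k\|^2\le\bar e^2$, and $x^k$ is $\cF_k$-measurable and square integrable.

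\subsection*{Sensitivity to Past Errors}
Consider two runs of \eqref{eq:alg} with arbitrary feasible initial points and arbitrary error sequences. Let $\delta$ denote differences between the runs. Put $v_k=\|\delta\mu^{k+1}-\delta\mu^k\|^2$, $a=1-2\epsilon m+\epsilon^2L^2\in[0.9,1]$ and
\[
U_k=a\|\delta z^k\|^2+(1-\epsilon\eta)\|\delta\mu^{k+1}\|^2+sv_k .
\]

\begin{lemma}\label{lem:inc}
For $k\ge1$,
\begin{equation}\label{eq:inc}
U_k\le U_{k-1}-2\epsilon\kappa\big(m\|\delta z^k\|^2+\eta\|\delta\mu^{k+1}\|^2\big)-\kappa v_k+2\epsilon\ip{\delta e^k}{\delta\mu^{k+1}} .
\end{equation}
If the two runs have the same errors, then for all $k\ge0$:
\begin{itemize}
\item[(i)] $\|\delta x^k\|\le c_1\beta_1^k\|\delta x^0\|$, where $c_1$ and $\beta_1<1$ depend only on $\epsilon,\eta,m,L$;
\item[(ii)] if $\delta z^0=0$, then $\|\delta\mu^k\|\le\sqrt2\,\|\delta\mu^0\|$.
\end{itemize}
\end{lemma}
\begin{proof}
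The map $z\mapsto z-\epsilon\nabla C(z)$ is $\sqrt a$-Lipschitz on $\cZ$. Firm nonexpansiveness of the two projections therefore gives
\begin{align*}
\|\delta z^k\|^2&\le a\|\delta z^{k-1}\|^2-2\epsilon\ip{\delta\mu^{k-1}}{G\delta z^k},\\
(1+\epsilon\eta)\|\delta\mu^{k+1}\|^2&\le(1-\epsilon\eta)\big(\|\delta\mu^k\|^2-v_k\big)+2\epsilon\ip{G\delta z^k+\delta e^k}{\delta\mu^{k+1}} .
\end{align*}
Add these inequalities. Since $\epsilon^2L^2=\epsilon ms^2$, the terms containing $G$ satisfy
\[
2\epsilon\ip{\delta\mu^{k+1}-\delta\mu^{k-1}}{G\delta z^k}\le2\epsilon L(\sqrt{v_k}+\sqrt{v_{k-1}})\|\delta z^k\|\le s(v_k+v_{k-1})+2\epsilon ms\|\delta z^k\|^2 .
\]
Hence
\[
U_k\le U_{k-1}-\epsilon m(2-2s-s^2)\|\delta z^k\|^2-2\epsilon\eta\|\delta\mu^{k+1}\|^2-(1-\epsilon\eta-2s)v_k+2\epsilon\ip{\delta e^k}{\delta\mu^{k+1}} .
\]
This implies \eqref{eq:inc}, because $\epsilon\eta\le s^2\le s$.

For equal errors, \eqref{eq:inc} gives $(1+2\epsilon\kappa\eta)U_k\le U_{k-1}$. Also $\|\delta\mu^1\|\le\|\delta\mu^0\|+\epsilon L\|\delta z^0\|$, so $U_0$ is at most a constant times $\|\delta x^0\|^2$. This proves (i). If $\delta z^0=0$, then $U_0\le(1+4s)\|\delta\mu^0\|^2\le1.9\|\delta\mu^0\|^2$. Together with $0.95\|\delta\mu^{k+1}\|^2\le U_k\le U_0$, this proves (ii).
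\end{proof}

\begin{lemma}\label{lem:corr}
Let Assumption \ref{as:err} hold. Let $\nu$ be a convex combination of $\mu^*,\mu^0,\dots,\mu^k$ with deterministic weights, and let $d=\mu^k-\nu$. For $0<\theta\le1/2$,
\[
\E\big[\ip{e^k}{d}+\epsilon\|e^k\|^2\big]\le\frac\theta{2\epsilon}\E\|d\|^2+\chi(\theta),\qquad
\chi(\theta):=\min\Big\{\sigma_0+\frac{\epsilon\rho}{2\theta},\ \frac{\epsilon\bar e^2}\theta\Big\}.
\]
\end{lemma}
\begin{proof}
Young's inequality gives $\ip{e^k}d\le\frac\theta{2\epsilon}\|d\|^2+\frac\epsilon{2\theta}\|e^k\|^2$, which yields the second entry of the minimum. For the first entry, apply the same inequality to $b^k$ alone. It then suffices to prove
\begin{equation}\label{eq:cov}
\E\ip{w^k}d\le12(\tau-1)\epsilon\bar e^2 .
\end{equation}

Regard $d$ as a deterministic function of $e^0,\dots,e^{k-1}$. Replace one argument $e^i$ by zero and keep the others fixed. This leaves $x^0,\dots,x^i$ and $z^{i+1}$ unchanged, and moves $\mu^{i+1}$ by at most $\epsilon\|e^i\|$. By Lemma~\ref{lem:inc}(ii), applied from time $i+1$, every $\mu^j$ moves by at most $\sqrt2\epsilon\|e^i\|$. So $d$ moves by at most $3\epsilon\|e^i\|$.

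Doing this in turn for all arguments with $i\ge k-n$ produces an $\cF_{k-n}$-measurable vector within $3\epsilon n\bar e$ of $d$ in $L^2$. Consequently $d_n:=\E[d\mid\cF_{k-n}]$ satisfies $\|d-d_n\|_{L^2}\le3\epsilon n\bar e$.

For $n<n'$, the vector $d_n-d_{n'}=\E[d-d_{n'}\mid\cF_{k-n}]$ is $\cF_{k-n}$-measurable and has $L^2$ norm at most $3\epsilon n'\bar e$. By Assumption~\ref{as:err},
\[
\E\ip{w^k}{d_n-d_{n'}}\le3\epsilon\bar e^2\,n'\varphi_{n+1}.
\]
We have $d_0=d$, and $d_n$ is deterministic for $n\ge k$. Also $\E w^k=0$, since $\varphi_n\to0$. Telescoping along $n=2^j-1$ gives
\[
\E\ip{w^k}d\le3\epsilon\bar e^2\sum_{j\ge0}(2^{j+1}-1)\varphi_{2^j}\le12\epsilon\bar e^2\sum_{n\ge1}\varphi_n .
\]
The last step uses $2^{j-1}\varphi_{2^j}\le\sum_{2^{j-1}<n\le2^j}\varphi_n$ for $j\ge1$. Since $\sum_{n\ge1}\varphi_n\le\tau-1$, we obtain \eqref{eq:cov}.
\end{proof}

\subsection*{Moving Averages of the Lagrangian}
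The next two lemmas hold on every sample path. For $k\ge0$, put $u_k=\|\mu^{k+1}-\mu^k\|^2$ and
\[
\ell_k=\cL(z^k,\mu^{k+1})-\frac{9u_k}{40\epsilon},\qquad P_k(z)=\frac{1-\theta_m}{2\epsilon}\|z^k-z\|^2+\frac{u_k}{8\epsilon}.
\]

\begin{lemma}\label{lem:step}
For all $k\ge1$, $z\in\cZ$ and $\nu\ge0$,
\begin{align}
\ell_k-\cL(z,\mu^{k+1})&\le(1-\theta_m)P_{k-1}(z)-P_k(z),\label{eq:P}\\
\cL(z^k,\nu)-\ell_k&\le\frac{(1-\epsilon\eta)\|\mu^k-\nu\|^2-\|\mu^{k+1}-\nu\|^2}{2\epsilon}+\ip{e^k}{\mu^k-\nu}+\epsilon\|e^k\|^2.\label{eq:D}
\end{align}
\end{lemma}
\begin{proof}
Let $F=\cL(\cdot,\mu^{k-1})$. Smoothness, strong convexity and the projection inequality give
\begin{align*}
F(z^k)-F(z)&\le\ip{\nabla F(z^{k-1})}{z^k-z}+\frac L2\|z^k-z^{k-1}\|^2-\frac m2\|z^{k-1}-z\|^2,\\
2\epsilon\ip{\nabla F(z^{k-1})}{z^k-z}&\le\|z^{k-1}-z\|^2-\|z^k-z\|^2-\|z^k-z^{k-1}\|^2 .
\end{align*}
Since $\epsilon L\le1$ and $1-\epsilon m\le(1-\theta_m)^2$, it follows that
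\[
\cL(z^k,\mu^{k-1})-\cL(z,\mu^{k-1})\le\frac{(1-\theta_m)^2\|z^{k-1}-z\|^2-\|z^k-z\|^2}{2\epsilon}.
\]
Replacing $\mu^{k-1}$ by $\mu^{k+1}$ adds to the left side the term
\[
\ip{\mu^{k+1}-\mu^{k-1}}{G(z^k-z)}\le\frac m4\|z^k-z\|^2+\frac{2L^2}m(u_k+u_{k-1})\le\frac{\theta_m}{2\epsilon}\|z^k-z\|^2+\frac{u_k+u_{k-1}}{10\epsilon}.
\]
Now \eqref{eq:P} follows from $\frac1{10}\le\frac{1-\theta_m}8$ and $\frac1{10}=\frac9{40}-\frac18$.

For \eqref{eq:D}, let $h=Gz^k+c-\eta\mu^k$. The function $\cL(z^k,\cdot)$ is quadratic, so
\[
\cL(z^k,\nu)-\cL(z^k,\mu^{k+1})=\ip h{\nu-\mu^{k+1}}-\frac\eta2\|\mu^k-\nu\|^2+\frac\eta2u_k .
\]
The projection inequality and Young's inequality give
\begin{align*}
2\epsilon\ip{h+e^k}{\nu-\mu^{k+1}}&\le\|\mu^k-\nu\|^2-\|\mu^{k+1}-\nu\|^2-u_k,\\
\ip{e^k}{\mu^{k+1}-\nu}&\le\ip{e^k}{\mu^k-\nu}+\epsilon\|e^k\|^2+\frac{u_k}{4\epsilon}.
\end{align*}
Combine these three relations. The total coefficient of $u_k/\epsilon$ is $\frac{\epsilon\eta}2+\frac9{40}+\frac14-\frac12\le0$, which proves \eqref{eq:D}.
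\end{proof}

Let $S=\|z^0-z^*\|^2+u_0/8$. For $0<\theta\le\theta_m$, define $\nu^0=\mu^*$ and $\Psi_0=\theta S/\epsilon$, and for $k\ge1$ define
\begin{equation}\label{eq:ema}
\nu^k=(1-\theta)\nu^{k-1}+\theta\mu^{k+1},\qquad \Psi_k=(1-\theta)\Psi_{k-1}+\theta(\cL^*-\ell_k).
\end{equation}
We write $\Psi_k(\theta)$ when the rate matters. The iterates themselves do not depend on $\theta$.

\begin{lemma}\label{lem:avg}
For all $k\ge0$, $z\in\cZ$ and $0<\theta\le\theta_m$,
\begin{equation}\label{eq:inv}
\cL^*-\Psi_k+\theta P_k(z)\le\cL(z,\nu^k).
\end{equation}
In particular, $\Psi_k(\theta)\ge0$ and $\Psi_k(\theta_m)\ge\frac m5\|z^k-z^*\|^2$.
\end{lemma}
\begin{proof}
For $k=0$ we have $\theta P_0(z)\le\Psi_0+\frac\theta\epsilon\|z-z^*\|^2$ and $\theta/\epsilon\le m/2$. So \eqref{eq:inv} follows from \eqref{eq:saddle}.

For $k\ge1$, note that \eqref{eq:P} remains true with $1-\theta$ in place of $1-\theta_m$, because $P_{k-1}\ge0$. By induction and concavity of $\cL(z,\cdot)$,
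\begin{align*}
\cL^*-\Psi_k&=(1-\theta)(\cL^*-\Psi_{k-1})+\theta\ell_k\\
&\le(1-\theta)\big[\cL(z,\nu^{k-1})-\theta P_{k-1}(z)\big]+\theta\big[\cL(z,\mu^{k+1})+(1-\theta)P_{k-1}(z)-P_k(z)\big]\\
&\le\cL(z,\nu^k)-\theta P_k(z).
\end{align*}
Taking $z=z^*$ and using \eqref{eq:saddle} gives $\Psi_k\ge\theta P_k(z^*)$. Finally, $\theta_m(1-\theta_m)/(2\epsilon)\ge m/5$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The hypotheses give $\theta_\eta\le\theta_\omega\le\theta_m$. From $u_0\le2\|\mu^0-\mu^*\|^2+2\|\mu^1-\mu^*\|^2$ we get
\begin{equation}\label{eq:init}
\E S+\tfrac34\E\|\mu^1-\mu^*\|^2\le R^2 .
\end{equation}

\emph{Step 1: the slowest average.} Let $Q_k=\E\|\mu^{k+1}-\mu^*\|^2/(2\epsilon)$. Apply \eqref{eq:D} with $\nu=\mu^*$, the inequality $\cL(z^k,\mu^*)\ge\cL^*$, and Lemma~\ref{lem:corr} with $\theta=\theta_\eta$. For $k\ge1$ this gives
\[
\E[\cL^*-\ell_k]\le(1-\theta_\eta)Q_{k-1}-Q_k+\sigma_0+\rho/\eta .
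\]
Thus $V_k=\E\Psi_k(\theta_\eta)+\theta_\eta Q_k$ satisfies $V_k\le(1-\theta_\eta)V_{k-1}+\theta_\eta(\sigma_0+\rho/\eta)$. By \eqref{eq:init}, $V_0\le\eta R^2/2$. Therefore
\begin{equation}\label{eq:base}
\E\Psi_k(\theta_\eta)+\frac\eta4\E\|\mu^{k+1}-\mu^*\|^2\le\frac\eta2\beta^kR^2+\sigma_0+\frac\rho\eta .
\end{equation}
Since $\Psi_k\ge0$ and $\sigma_0\le\sigma$, this proves \eqref{eq:muk}.

\emph{Step 2: the derivative in the rate.} The function $\psi_k(\theta)=\E\Psi_k(\theta)$ is a polynomial. Differentiating \eqref{eq:ema} gives $\psi_0'=\E S/\epsilon$ and
\begin{equation}\label{eq:der}
\psi_k'=(1-\theta)\psi_{k-1}'+\E[\cL^*-\Psi_{k-1}-\ell_k].
\end{equation}
By \eqref{eq:inv} at index $k-1$ and $z=z^k$, the last bracket is at most $\cL(z^k,\nu^{k-1})-\ell_k$. For $k\ge0$ set
\[
K_k=\frac{\E\|\mu^{k+1}-\nu^k\|^2}{2\epsilon(1-\theta)^2}.
\]
For $k\ge1$ we have $\mu^{k+1}-\nu^k=(1-\theta)(\mu^{k+1}-\nu^{k-1})$, so $K_k=\E\|\mu^{k+1}-\nu^{k-1}\|^2/(2\epsilon)$.

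The vector $\nu^{k-1}$ is a convex combination of the kind allowed in Lemma~\ref{lem:corr}. That lemma and \eqref{eq:D} with $\nu=\nu^{k-1}$ give
\[
\E[\cL(z^k,\nu^{k-1})-\ell_k]\le(1+\theta)(1-\theta)^2K_{k-1}-K_k+\chi(\theta)\le(1-\theta)K_{k-1}-K_k+\chi(\theta).
\]
Substituting into \eqref{eq:der}, we obtain
\[
\psi_k'+K_k\le(1-\theta)(\psi_{k-1}'+K_{k-1})+\chi(\theta).
\]
Since $1/(2(1-\theta)^2)\le3/4$, \eqref{eq:init} gives $\psi_0'+K_0\le R^2/\epsilon$. As $K_k\ge0$, it follows that
\begin{equation}\label{eq:slope}
\psi_k'(\theta)\le(1-\theta)^k\frac{R^2}\epsilon+\frac{\chi(\theta)}\theta,\qquad 0<\theta\le\theta_m .
\end{equation}

\emph{Step 3: integration.} We integrate \eqref{eq:slope} over $[\theta_\eta,\theta_m]$. The first term contributes at most $\beta^kR^2/(\epsilon k)$. The first entry of $\chi$ gives
\[
\int_{\theta_\eta}^{\theta_\omega}\frac{\chi(\theta)}\theta\,d\theta\le\sigma_0\ln\frac\omega\eta+\frac\rho\eta .
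\]
If $\theta_\omega<\theta_m$, then $\theta_\omega=1/(2\tau)$ and $\tau>20$. In that case the second entry of $\chi$ gives
\[
\int_{\theta_\omega}^{\theta_m}\frac{\chi(\theta)}\theta\,d\theta\le2\tau\epsilon\bar e^2\le3(\tau-1)\epsilon\bar e^2=\sigma-\sigma_0 .
\]
Otherwise this integral is zero. Adding these bounds to \eqref{eq:base} and using $\Lambda\ge1$, we get
\[
\psi_k(\theta_m)\le\beta^k\Big(\eta+\frac1{\epsilon k}\Big)R^2+\sigma\Lambda+\frac{2\rho}\eta .
\]
Lemma~\ref{lem:avg} now gives \eqref{eq:zk}.

Finally, $\sigma\le30\epsilon\tau(\alpha+\rho)$ and $\epsilon\tau\le\epsilon\tau\Lambda\le\epsilon\tau\omega/\eta\le1/\eta$. Letting $k\to\infty$ in \eqref{eq:zk} and \eqref{eq:muk} gives \eqref{eq:zlim} and \eqref{eq:mulim}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:ac}}
\begin{proof}
Let $z^*(u)$ be the primal part of the saddle point when $c$ is replaced by $c+u$. Adding the variational inequalities for two values of $u$ gives
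\[
m\|\delta z\|^2+\eta\|\delta\mu\|^2\le\ip{\delta u}{\delta\mu},
\]
so $\|\delta z\|\le\|\delta u\|/(2\sqrt{m\eta})$. Hence $z\mapsto z^*(\Delta(z))$ is a contraction of $\cZ$. Its unique fixed point $z^\dagger$, with the associated multiplier $\mu^\dagger$, is the unique equilibrium. Dual optimality gives $g(f(z^\dagger))\le\eta\mu^\dagger$.

Let $X=\limsup_k\E\|z^k-z^\dagger\|^2$, which is finite because $\cZ$ is compact. The actual loop is \eqref{eq:alg} with offset $c+\Delta(z^\dagger)$, noise $w^k$ and bias $b^k+\Delta(z^k)-\Delta(z^\dagger)$. Fix $\rho'>2\rho+2\zeta^2X$. From some time $k_0$ on, this bias has mean square at most $\rho'$.

Form an auxiliary run driven by the same error sequence, except that the bias is set to zero before $k_0$. Theorem~\ref{thm:main} applies to this run with $\rho'$ in place of $\rho$. By Lemma~\ref{lem:inc}(i), applied from time $k_0$, its distance to the actual run tends to zero in $L^2$. Letting $\rho'$ decrease, we obtain
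\[
X\le\frac{160}m\Big(\epsilon\tau\alpha\Lambda+\frac{2\rho+2\zeta^2X}\eta\Big).
\]
The claim follows from $320\zeta^2/(m\eta)\le1/2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:iid}}
\begin{proof}
We first show that the limit exists, by the usual coupling argument (cf.\ \cite{dieuleveut}). The iterate $x^{n+k}$ has the law of the $k$th iterate of a run that is driven by $e^0,e^1,\dots$ and starts from an independent copy of $x^n$. By Lemma~\ref{lem:inc}(i),
\[
\big|\,\|z^{n+k}-z^*\|_{L^2}-\|z^k-z^*\|_{L^2}\big|\le c_1\beta_1^k\sup_j\|x^j-x^0\|_{L^2}.
\]
The supremum is finite by Theorem~\ref{thm:main}. The same inequality holds for $\mu$, so both second moments converge.

Now apply \eqref{eq:inc}, taking as second run the constant error-free run $x^*$. We have $\E\ip{e^k}{\mu^k-\mu^*}=0$ and
\[
2\epsilon\ip{e^k}{\mu^{k+1}-\mu^k}\le\kappa v_k+\epsilon^2\|e^k\|^2/\kappa .
\]
Hence
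\[
2\epsilon\kappa\,\E\big[m\|z^k-z^*\|^2+\eta\|\mu^{k+1}-\mu^*\|^2\big]\le\E U_{k-1}-\E U_k+\epsilon^2\alpha/\kappa .
\]
Averaging over $k=1,\dots,n$ and letting $n\to\infty$ proves \eqref{eq:iid}.

For the last claim, keep only node $1$ of the feeder in Theorem~\ref{thm:lower}, with $\tau=1$ and $B$ large. Let the $e^k$ be independent fair signs times $\sqrt\alpha$. The symmetric part of $T_1$ is $\operatorname{diag}(m,\eta)$, so \eqref{eq:lin} gives
\[
\E\|x^{k+1}-x^*\|^2\ge\E\|x^k-x^*\|^2-2\epsilon\,\E\big[m\|z^k-z^*\|^2+\eta\|\mu^k-\mu^*\|^2\big]+\epsilon^2\alpha .
\]
Letting $k\to\infty$ shows that the limit is at least $\epsilon\alpha/2$.
\end{proof}

\end{document}
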